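# Ranking by Fermat costs: cyclic triples and a sphere theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fermat cost $C$ of Gallo, Jonckheere and Wences is a quasi-distance attached to a density $f$ on a compact Riemannian manifold. The sign of $C(x,y)-C(y,x)$ has been proposed as a way to compare $f(x)$ with $f(y)$. We ask when these comparisons are consistent with any ordering at all. For real-analytic data with $f$ Morse, in dimension at least two and with a clock of positive initial slope, we prove a dichotomy: either three points are compared cyclically, or every pair is ranked correctly. The second case occurs exactly when the level sets of $f$ are parallel and have Killing second fundamental form. It forces $f$ to be unimodal and the manifold to be diffeomorphic to the standard sphere. In the first case, every ordering of a large sample contradicts a positive fraction of the microscopic comparisons. We also show that summing the asymmetry of $1/C$ along chains of nearby sample points recovers the density order for every smooth positive $f$.

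## 1 Introduction

**Fermat distances and Fermat costs.** In the Euclidean first-passage percolation of [HN97], a jump of length $\ell$ between random points costs $\ell^\alpha$, with $\alpha>1$. When the points are sampled from a density $f$ on a $d$-dimensional manifold $(S,g)$, the rescaled passage times converge to the Fermat distance [HDH16, GJS22]. This is the distance of the metric $f^{-2\beta}g$, where $\beta=(\alpha-1)/d$.

Gallo, Jonckheere and Wences [GJW26] let the exponent grow along the path according to a non-decreasing function $A$, which we call the clock. Their limit is the Fermat cost
$$
C(x,y)=\inf_\Gamma J(\Gamma),\qquad J(\Gamma)=\int_0^{L}e^{-A(s)/d}f(\Gamma(s))^{-\beta}\,ds, \tag{1}
$$
where $\Gamma:[0,L]\to S$ ranges over unit-speed piecewise smooth curves from $x$ to $y$.

**Is the asymmetry a ranking?** The end of a curve is discounted more than its beginning, so it tends to be cheaper to start at the denser endpoint. Write
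$$
x\succ y\iff C(x,y)<C(y,x).
$$
A main motivation of [GJW26], offered there as a heuristic, is that $\succ$ might rank points by density. A more basic question comes first: *for which $(S,g,f)$ is $\succ$ free of cycles?*

We show that this is a rigidity problem. The absence of triples $x\succ y\succ z\succ x$ imposes two differential equations on $f$, which involve neither $\alpha$ nor $A$. For analytic data with $f$ Morse, these local equations imply that $\succ$ is the density order on all of $S$. A Morse density with two modes, or any Morse density on a torus, always has cyclic triples.

**Related work.** We know of no earlier theorem on the relation $\succ$. For rescaled nearest-neighbour distances, [DWCK26] observe that the asymmetry is, to first order, a derivative of the density. The separation of pairwise comparisons into gradient and cyclic parts is the viewpoint of [JLYY11].

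Our first equation says that $f$ is locally transnormal, a classical condition with known topological consequences [Wa87]. It does not determine the smooth structure. Qian and Tang [QT15] construct isoparametric, hence transnormal, functions with two critical points on every homotopy sphere of dimension above four. They also show that the sphere is standard if the level sets are umbilic. In the analytic case, our argument reaches this conclusion from the weaker Killing condition.

**Main mathematical challenges.** There are three.

*No obstruction at leading order:* At distance $r$, the main term of the asymmetry has order $r^3$ and has the correct sign. Cycles arise at orders $r^5$ and $r^6$. The latter term comes from the bending of optimal curves away from Fermat geodesics.

*Reversal does not suffice:* To prove $x\succ y$ for distant points, we must improve on every curve from $y$ to $x$, including curves that stall or make detours. We cut the curve into pieces and sort them by density, without any isometries available to move the pieces.

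*From infinitesimal to global commutation:* Sorting requires the geodesic flows of any two level sets to commute. The equations give this only for infinitesimally close levels.

**Organization of the paper.** Section 2 states the results and Section 3 collects preliminaries. Sections 4 and 5 prove necessity and sufficiency of the equations. Section 6 concludes, and Appendix A proves the auxiliary lemmas.

## 2 Ranking by Fermat costs: Main results

### 2.1 Definitions

**Definition 1.** A *cyclic triple* consists of three points with $x\succ y\succ z\succ x$. The cost *ranks* a set $V\subset S$ if
$$
x\succ y\iff f(x)>f(y)\qquad\text{for all }x,y\in V.
$$

**Definition 2.** Let $S^\circ=\{df\neq0\}$. Condition (K) holds on an open subset of $S^\circ$ if both of the following hold there.

- (K1) $df\wedge d|\nabla f|^2=0$. That is, the level hypersurfaces of $f$ are locally parallel.
- (K2) The second fundamental form $\mathrm{II}$ of each level hypersurface in $S$ is a Killing tensor. That is, $(\nabla_v\mathrm{II})(v,v)=0$ for every $v$ tangent to the hypersurface.

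We also need the microscopic model of [GJW26]. Let $S$ be isometrically embedded in a Euclidean space, and let $Q_n$ be an i.i.d. sample of size $n$ from $f$. Consider paths from $x$ to $y$ through $Q_n$ with marked vertices. The first mark is $x$, and consecutive marks are at distance at least $\delta_n$. A step of length $\ell$ whose latest mark is the $k$-th costs $\ell^{\alpha+A(k\delta_n)/\log n}$. Then $C_n(x,y)$ is the least cost over paths and markings.

Suppose that $n^{-(1-\eta)/d}\lesssim\delta_n\lesssim n^{-(1-\eta')/d}$ for some $0<\eta<\eta'<1/\alpha$. The Shape Theorem of [GJW26], together with the Borel–Cantelli lemma, gives a constant $\mu=\mu(d,\alpha)>0$ such that, for every $b>0$,
$$
\sup_{\operatorname{dist}(x,y)\ge b}\left|\frac{n^\beta C_n(x,y)}{\mu\,C(x,y)}-1\right|\longrightarrow0\quad\text{almost surely.} \tag{2}
$$
We use (2) only for statements about samples.

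### 2.2 Assumptions

**Assumption 1.** The manifold $(S,g)$ is smooth, compact, connected and without boundary, and $d\ge2$. The density $f$ is smooth and positive, and $\alpha>1$.

**Assumption 2.** The clock $A:[0,\infty)\to[0,\infty)$ is bounded, continuous and non-decreasing. It is $C^2$ on some interval $[0,t_0]$, and $A'(0)>0$.

These two assumptions hold throughout. The next one is used only where stated.

**Assumption 3.** Either $S$, $g$ and $f$ are real-analytic, or $d=2$.

### 2.3 Statements of the main results

**Local rigidity.** The first result puts no restriction on the critical points of $f$.

**Theorem 1.**

(a) If an open set $V\subset S^\circ$ contains no cyclic triple, then (K) holds on $V$.

(b) Under Assumption 3, if (K) holds on $S^\circ$, then the cost ranks a neighbourhood of each point of $S^\circ$.

For example, let $f$ be proportional to a Gaussian $e^{-x\cdot Mx/2}$ on a flat piece of $S$. There (K1) reads $Mx\wedge M^2x=0$. Unless the Gaussian is isotropic, every nonempty open subset of that piece contains a cyclic triple.

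**A sphere theorem.** Our main result is global.

**Theorem 2.** Let $f$ be a Morse function.

(a) If $S$ contains no cyclic triple, then $f$ has exactly two critical points and is a strictly decreasing function of the distance to its mode. Moreover $S$ is homeomorphic to $\mathbb S^d$.

(b) Under Assumption 3, the following are equivalent:

1. $S$ contains no cyclic triple;
2. the cost ranks $S$;
3. (K) holds on $S^\circ$.

They imply that $S$ is diffeomorphic to the standard sphere. For $d=2$, they hold exactly when $S$ is a sphere of revolution and $f$ is a strictly monotone function of latitude.

In particular, under Assumption 3, absence of cyclic triples for one pair $(\alpha,A)$ gives correct ranking for all pairs $(\alpha,A)$ that satisfy our assumptions.

**Remark 1.** For $d\ge3$, rotational symmetry is not necessary. On $\mathbb S^d$, add $X\otimes X$ to the dual of the round metric, where $X\ne0$ is an infinitesimal rotation fixing the poles. Take $f\propto e^{\cos t}$, with $t$ the colatitude. The dual metrics of the level sets are $|\xi|^2/\sin^2t+\xi(X)^2$. These Poisson-commute, so (K) holds by Lemma 2 below, although the level sets are not umbilic.

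**Remark 2.** The Morse hypothesis is needed for the topological conclusion. For any closed connected $M$, the proof of Theorem 2 shows that the cost ranks $\mathbb S^2\times M$ when $f\propto e^{\cos t}$. Assumption 3 enters only through Lemma 4. We do not know whether it can be dropped from the theorems.

**Ordering a sample.** Given a total ordering of $Q_n$, call $(x,y)$ an *upset* if $y$ is placed above $x$ although $C_n(x,y)<C_n(y,x)$. Let $\mathsf U_n$ be the least number of upsets over all orderings.

**Corollary 1.** If $S$ contains a cyclic triple, then $\liminf \mathsf U_n/n^2>0$ almost surely. If $f$ is Morse and Assumption 3 holds, then $\mathsf U_n/n^2\to0$ almost surely if and only if (K) holds on $S^\circ$.

**A ranking that always works.** Although the sign of the asymmetry fails in general, its size can be used. Join two points of $Q_n$ by an edge when their Euclidean distance lies in $[\varepsilon,4\varepsilon]$. For $x,y\in Q_n$, choose a path $x=z_0,\dots,z_k=y$ with the fewest edges, and set
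$$
\Theta_{n,\varepsilon}(x,y)=\sum_{i=1}^k\left(\frac1{C_n(z_{i-1},z_i)}-\frac1{C_n(z_i,z_{i-1})}\right).
$$

**Theorem 3.** Let $\kappa=A'(0)e^{A(0)/d}/(6d)$. Uniformly in $x\neq y$,
$$
\frac1{C(x,y)}-\frac1{C(y,x)}=\kappa\big(f(x)^\beta-f(y)^\beta\big)+O(\operatorname{dist}(x,y)^2). \tag{3}
$$
There is $K<\infty$ such that, for each small $\varepsilon>0$, almost surely
$$
\limsup_{n\to\infty}\ \max_{x,y\in Q_n}\Big|\mu n^{-\beta}\Theta_{n,\varepsilon}(x,y)-\kappa\big(f(x)^\beta-f(y)^\beta\big)\Big|\le K\varepsilon .
$$

Thus the sign of $\Theta_{n,\varepsilon}$ ranks consistently, and computing it does not require $\mu$.

### 2.4 Proof overview and structure

- **Step 1: From cycles to geometry** (Section 4). We expand the asymmetry through order $r^6$. If either of two coefficients is nonzero along a level set, we construct a cyclic triple. Their vanishing is condition (K).
- **Step 2: From geometry to ranking** (Section 5). Condition (K) makes the geodesic flows of the level sets commute. Displacements made at different levels can then be reordered, which turns a curve from $y$ to a denser point $x$ into a cheaper curve from $x$ to $y$.
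- **Final step** (Section 6). We globalize, identify the smooth structure, and pass to samples.

## 3 Preliminaries and further notation

### 3.1 Notation

Subtracting $A(0)$ from $A$ multiplies $C$ by $e^{A(0)/d}$, so in the proofs we take $A(0)=0$. Put
$$
w=e^{-A/d},\quad a=-w'(0)=A'(0)/d,\quad u=f^\beta,\quad \rho=1/u,\quad \tilde g=\rho^2g,
$$
and let $\Delta(x,y)=C(y,x)-C(x,y)$. Then $x\succ y$ means $\Delta(x,y)>0$. The function $w$ is non-increasing, with $0<\inf w\le w\le1$.

**Lemma 1.** The cost $C$ is continuous and lies between two positive multiples of $\operatorname{dist}$. If $\Gamma:[0,L]\to S$ is a piecewise smooth curve from $x$ to $y$ with speed at most $k$, where $k\ge1$, then
$$
C(x,y)\le k\int_0^Lw(s)\rho(\Gamma(s))\,ds .
$$

### 3.2 Preliminaries concerning level sets

A *collar* is an open subset of $S$ identified with $I\times\Sigma$, where $I$ is an open interval and $\Sigma$ is connected, such that
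$$
g=dt^2+g_t,\qquad f=F(t),\qquad F'<0 .
$$
We call $t$ the *height* and denote $t$-derivatives by dots. On a collar, $\rho=\rho(t)$ is strictly increasing. The collar is *full* if $\Sigma$ is compact.

Let $H_t(\xi)=\frac12|\xi|^2_{g_t}$ on $T^*\Sigma$. The Poisson bracket $\{\varphi,H\}$ is the derivative of $\varphi$ along the Hamiltonian flow of $H$. A full collar is *commuting* if $\{H_s,H_t\}=0$ for all $s,t\in I$.

**Lemma 2.** If (K1) holds near $p\in S^\circ$, then $p$ lies in a collar. If (K1) holds on all of $S^\circ$, the collar can be taken full, and analytic when the data are. On a collar, (K2) is equivalent to
$$
\{\dot H_t,H_t\}=0\quad\text{for all }t. \tag{4}
$$

The next lemma is a form of the standard structure theory of transnormal functions [Wa87].

**Lemma 3.** Let $f$ be Morse and let (K1) hold on $S^\circ$. Then the only critical points are a maximum $p_+$ and a minimum $p_-$. The set $S^\circ$ is a full collar $(0,T)\times\Sigma$, analytic when the data are, and $t=\operatorname{dist}(p_+,\cdot)$. There are diffeomorphisms $\psi_\pm$ from $\Sigma$ onto the unit spheres of $T_{p_\pm}S$ such that
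$$
(t,q)=\exp_{p_+}\big(t\psi_+(q)\big)=\exp_{p_-}\big((T-t)\psi_-(q)\big).
$$

## 4 Step 1: From cycles to geometry

### 4.1 Expansion of the asymmetry

For $v\in TS$, let $\gamma_v$ be the $\tilde g$-geodesic with initial velocity $v$. Define two smooth functions, both odd in $v$:
$$
P(v)=(u\circ\gamma_v)'''(0),\qquad R(v)=d\big(|du|_{\tilde g}^2\big)(v).
$$

**Proposition 1.** Let $\gamma:[0,r]\to S$ be a minimizing unit-speed $\tilde g$-geodesic from $x$ to $y$, and let $v=\gamma'(r/2)$. Uniformly as $r\to0$,
$$
C(x,y)=r+O(r^2),\qquad \Delta(x,y)=\frac{ar^2}6(1+O(r))\big(u(x)-u(y)\big)+O(r^5). \tag{5}
$$
If in addition $|u(x)-u(y)|\le r^2$, then
$$
\frac{6\Delta(x,y)}{ar^2}=(1+O(r))\big(u(x)-u(y)\big)+(1+O(r))\frac{r^3}{60}P(v)-\frac{ar^4}{60}R(v)+O(r^5). \tag{6}
$$

*Proof.* Parametrize each curve $\Gamma$ from $x$ to $y$ on $[0,r]$ with constant $\tilde g$-speed $\lambda\ge1$. Its $g$-speed is $\lambda u(\Gamma)$, so
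$$
J(\Gamma)=\int_0^r\lambda\,w(\lambda U(\sigma))\,d\sigma,\qquad U(\sigma)=\int_0^\sigma u(\Gamma(\tau))\,d\tau. \tag{7}
$$
Write $U_0$ and $\bar U_0$ for the functions $U$ of $\gamma$ and of its reversal $\bar\gamma$.

**The geodesic in both directions.** For $|s|\le r/2$,
$$
u(\gamma(r/2+s))-u(\gamma(r/2-s))=2s\,du(v)+\tfrac13P(v)s^3+O(r^5). \tag{8}
$$
At $s=r/2$ the left side is $u(y)-u(x)$. Use this to eliminate $du(v)$, and integrate from $-r/2$ to $\sigma-r/2$. This gives
$$
U_0(\sigma)-\bar U_0(\sigma)=\frac{\sigma(r-\sigma)}r\big(u(x)-u(y)\big)+\frac{P(v)}{12}\sigma^2(r-\sigma)^2+O(r^6).
$$
Since $w(\bar U_0)-w(U_0)=(a+O(r))(U_0-\bar U_0)$, we obtain
$$
J(\bar\gamma)-J(\gamma)=\frac{ar^2}6(1+O(r))\big(u(x)-u(y)\big)+\frac{ar^5}{360}(1+O(r))P(v)+O(r^7). \tag{9}
$$

**Localization of competitors.** Take Fermi coordinates along an extension of $\gamma$. In these coordinates $\gamma(\sigma)=\sigma e_1$, and $\tilde g_{ij}-\delta_{ij}$ is bounded by a constant times the squared distance to the axis.

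Suppose that $J(\Gamma)\le J(\gamma)$. Then $\lambda\le1/\inf w$, so $\Gamma$ stays in the chart. Write $\Gamma(\sigma)=\sigma e_1+Z(\sigma)$, with $Z(0)=Z(r)=0$, and put $E^2=\int_0^r|Z'|^2$. We have $\|Z\|_\infty^2\le rE^2$. Integrating the Euclidean identity $|\Gamma'|^2=\lambda^2(1+O(\|Z\|^2_\infty))$ yields
$$
r(\lambda^2-1)=E^2(1+O(r^2)). \tag{10}
$$
Also $\partial_\lambda[\lambda w(\lambda U)]=1+O(r)$ and $|U-U_0|=O(r\|Z\|_\infty)$. Hence, for constants $c_1,c_2>0$,
$$
0\ge J(\Gamma)-J(\gamma)\ge c_1E^2-c_2r^{5/2}E.
$$
It follows that $E=O(r^{5/2})$, so that
$$
\|Z\|_\infty=O(r^3),\qquad\lambda-1=O(r^4). \tag{11}
$$
It also follows that $C(x,y)=J(\gamma)+O(r^5)$. Together with (9), this proves (5).

**The gain from bending.** Now assume $|u(x)-u(y)|\le r^2$, and put $c=u(\gamma(r/2))$. Then $(u\circ\gamma)'=O(r)$ on $[0,r]$, so $U_0(\sigma)=c\sigma+O(r^3)$. Let $B(\sigma)$ be the coordinate gradient of $u$ at $\gamma(\sigma)$. Its first component is $B_1=O(r)$.

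For any curve satisfying (11), we have $U-U_0=\int_0^\sigma B\cdot Z+O(r^7)$. Taylor's formula gives
$$
\lambda w(\lambda U)-w(U_0)=(\lambda-1)\big[w(c\sigma)+c\sigma w'(c\sigma)\big]+w'(c\sigma)\int_0^\sigma B\cdot Z+O(r^7).
$$
Set
$$
m=w(cr)=1+O(r),\qquad h(\sigma)=\frac{w(c\sigma)-w(cr)}c=a(r-\sigma)+O(r^2).
$$
Integrating over $\sigma$, we find
$$
J(\Gamma)-J(\gamma)=m\,r(\lambda-1)-\int_0^rh\,B\cdot Z+O(r^8). \tag{12}
$$

For a curve with $J(\Gamma)\le J(\gamma)$, (10) and (11) give $r(\lambda-1)=\frac12E^2+O(r^7)$. Thus $C(x,y)\ge J(\gamma)+\min\mathcal Q-O(r^7)$, where
$$
\mathcal Q(Z)=\frac m2\int_0^r|Z'|^2-\int_0^rh\,B\cdot Z,\qquad Z\in H_0^1([0,r];\mathbb R^d).
$$
Let $G(\sigma,\tau)=\min(\sigma,\tau)(r-\max(\sigma,\tau))/r$ be the Dirichlet Green function. The minimizer is $Z^*=m^{-1}\int_0^r G(\cdot,\tau)h(\tau)B(\tau)\,d\tau$, and
$$
\min\mathcal Q=-\frac1{2m}\iint G(\sigma,\tau)h(\sigma)h(\tau)\,B(\sigma)\cdot B(\tau)\,d\sigma\,d\tau. \tag{13}
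$$

For the matching upper bound, let $z^*$ be the part of $Z^*$ orthogonal to $e_1$. Then $z^*=O(r^3)$ and $(z^*)'=O(r^2)$. Since $B_1=O(r)$, we have $\mathcal Q(z^*)=\min\mathcal Q+O(r^7)$.

The curve $\sigma e_1+z^*(\sigma)$ is a valid competitor, by $C^1$ approximation. Its $\tilde g$-speed is $1+\frac12|(z^*)'|^2+O(r^6)$. Passing to constant speed moves the parameter by $O(r^5)$. The reparametrized curve therefore satisfies (11), with
$$
Z=z^*+O(r^5),\qquad r(\lambda-1)=\tfrac12\int_0^r|(z^*)'|^2+O(r^7).
$$
Inserting this in (12), we conclude that $C(x,y)=J(\gamma)+\min\mathcal Q+O(r^7)$.

**The asymmetric part of the gain.** We have
$$
B(\sigma)\cdot B(\tau)=|B(r/2)|^2+\tfrac12R(v)(\sigma+\tau-r)+O(r^2).
$$
With $q=1-\sigma/r$, one has $\int_0^rG(\sigma,\tau)(r-\tau)\,d\tau=r^3(q-q^3)/6$. Hence
$$
\iint G(\sigma,\tau)(r-\sigma)(r-\tau)(\sigma+\tau-r)\,d\sigma\,d\tau=\frac{r^6}3\int_0^1q\big(\tfrac12-q\big)(q-q^3)\,dq=-\frac{r^6}{180}.
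$$
By (13),
$$
C(x,y)=J(\gamma)-\frac{|B(r/2)|^2}{2m}\iint G(\sigma,\tau)h(\sigma)h(\tau)\,d\sigma\,d\tau+\frac{a^2r^6}{720}R(v)+O(r^7).
$$
Exchanging $x$ and $y$ leaves $c$, $m$, $h$ and $|B(r/2)|$ unchanged, and replaces $v$ by $-v$. Subtracting the two formulas and using (9) proves (6). ∎

### 4.2 Construction of cyclic triples

**Proposition 2.** If an open set $V\subset S^\circ$ contains no cyclic triple, then $P$ and $R$ vanish on $\ker du$ at every point of $V$.

*Proof.* Fix $p\in V$ and a $\tilde g$-unit vector $v\in\ker du_p$. Let $\chi$ be a smooth curve in the level set of $p$, with $\chi(0)=p$ and $\chi'(0)=v$. Let $\phi_\theta$ be the local flow of $\nabla u/|\nabla u|^2$. For $\theta=O(\varepsilon^3)$, put
$$
x_j=\phi_{j\theta}(\chi(j\varepsilon)),\qquad j=0,1,2.
$$
Let $i<j$ and $k=j-i\in\{1,2\}$. The pair $(x_i,x_j)$ has $u(x_i)-u(x_j)=-k\theta$ and $r=k\varepsilon(1+o(1))$. Its midpoint velocity $v_{ij}$ tends to $v$. So (6) applies for small $\varepsilon$.

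Suppose that $P(v)\ne0$, and take $\theta=P(v)\varepsilon^3/30$. The right side of (6) is
$$
\frac{k(k^2-2)}{60}P(v)\varepsilon^3+o(\varepsilon^3).
$$
It has opposite signs for $k=1$ and $k=2$. Thus $\Delta(x_0,x_1)$, $\Delta(x_1,x_2)$ and $\Delta(x_2,x_0)$ have the same nonzero sign, which gives a cyclic triple in $V$. This proves that $P=0$ on $\ker du$ throughout $V$.

Since $P$ is smooth and $du\neq0$, it follows that $P(v')=O(|du(v')|)$ for $v'$ near $v$ in $TS$. Suppose now that $R(v)\neq0$, and take $\theta=-aR(v)\varepsilon^4/30$. By (8), $du(v_{ij})=O(\varepsilon^2)$, and hence $P(v_{ij})=O(\varepsilon^2)$. The right side of (6) is now
$$
\frac{k(2-k^3)}{60}\,aR(v)\varepsilon^4+o(\varepsilon^4),
$$
which again produces a cyclic triple. ∎

### 4.3 Proof of Theorem 1(a)

The function $|du|^2_{\tilde g}$ is $|\nabla f|^2$ multiplied by a positive function of $f$. So the vanishing of $R$ on $\ker du$ is exactly (K1). By Lemma 2, we may work in a collar inside $V$.

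In the collar, the geodesic Hamiltonian of $\tilde g$ is $u(t)^2(\frac12\pi^2+H_t(\xi))$, where $\pi$ is conjugate to $t$. Along a geodesic,
$$
t'=u^2\pi,\qquad \pi'=-u\dot u\,\pi^2-2u\dot uH_t-u^2\dot H_t,
$$
and $\xi$ follows $u^2$ times the Hamiltonian vector field of $H_t$.

A velocity $v$ lies in $\ker du$ exactly when $\pi=0$. At such an instant,
$$
t'=0,\qquad t'''=u^2\pi''=-u^6\{\dot H_t,H_t\}(\xi).
$$
Therefore $P(v)=\dot u\,t'''=-u^6\dot u\,\{\dot H_t,H_t\}(\xi)$. Since $\dot u\neq0$, Proposition 2 gives (4), and so (K2). ∎

## 5 Step 2: From geometry to ranking

### 5.1 Commutation of the level sets

The first lemma is a Poisson analogue of the fact that an analytic family of Hermitian matrices commuting with its derivative is a commuting family [Go81].

**Lemma 4.** A full collar satisfying (4) is commuting if it is analytic or if $d=2$. When $d=2$, its metric has the form $dt^2+\varphi(t)^2d\theta^2$.

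*Proof.* Write $H^{(j)}=\partial_t^jH_t$. We prove by induction that $\{H^{(j)},H\}=0$ for every $t$. The case $j=1$ is (4). Differentiating the identity for $j$ gives
$$
\{H^{(j+1)},H\}=-\{H^{(j)},\dot H\}.
$$
Both $H^{(j)}$ and $\dot H$ are first integrals of $H$. By the Jacobi identity, so is the right side. Thus $H^{(j+1)}$ is an affine function of time along each orbit of $H$. Orbits lie in compact sets because $\Sigma$ is compact, so the slope is zero. This completes the induction.

Consequently $s\mapsto\{H_s,H_t\}(\xi)$ vanishes to infinite order at $s=t$. In the analytic case it vanishes on all of $I$.

If $d=2$, write $g_t=\varphi(t,\theta)^2d\theta^2$. Then $\dot H_t=-2(\partial_t\log\varphi)H_t$, so (4) says that $\partial_\theta\partial_t\log\varphi=0$. After reparametrizing the circle $\Sigma$, the function $\varphi$ depends only on $t$. All the $H_t$ are then proportional. ∎

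Let $d_t$ be the distance of $(\Sigma,g_t)$. The next lemma is a version, for metric balls, of the commutation of Lax–Oleinik semigroups [BT01]. The idea of matching momenta at the junction and then exchanging the flows is taken from [Za10].

**Lemma 5.** In a commuting collar, suppose that $d_s(p,q)\le b_1$ and $d_t(q,p')\le b_2$. Then some $q'\in\Sigma$ satisfies $d_t(p,q')\le b_2$ and $d_s(q',p')\le b_1$.

*Proof.* The cases $p=p'$ and $b_1b_2=0$ are immediate. Otherwise, replace $q$ by a minimizer of
$$
\max\{d_s(p,q)/b_1,\ d_t(q,p')/b_2\},
$$
and let $\lambda\in(0,1]$ be the minimum. Both terms equal $\lambda$, since otherwise we could decrease the larger one by moving $q$.

Take unit-speed minimizing geodesics from $p$ to $q$ for $g_s$, and from $q$ to $p'$ for $g_t$. Let $\xi_1,\xi_2\in T_q^*\Sigma$ be their momenta at $q$. If these were not positively proportional, some vector $X$ would satisfy $\xi_1(X)<0<\xi_2(X)$. By the first variation formula, moving $q$ in the direction $X$ would shorten both curves. This contradicts minimality.

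Let $\Phi_s$ and $\Phi_t$ be the Hamiltonian flows of $\sqrt{2H_s}$ and $\sqrt{2H_t}$ off the zero section. They are complete and project to unit-speed geodesics. They commute with each other and with positive dilations of the fibres. By the previous paragraph, there is $\xi\in T_p^*\Sigma$ such that
$$
\Phi_t^{\lambda b_2}\Phi_s^{\lambda b_1}\xi=\Phi_s^{\lambda b_1}\Phi_t^{\lambda b_2}\xi
$$
lies over $p'$. Take $q'$ to be the base point of $\Phi_t^{\lambda b_2}\xi$. ∎

### 5.2 Rearranging a curve

For heights $t_x<t_y$, put $s_0=(t_y-t_x)/8$ and
$$
\operatorname{gap}(t_x,t_y)=\big[\rho(t_y-3s_0)-\rho(t_x+3s_0)\big]\int_0^{s_0}\big(w(s)-w(s_0)\big)\,ds>0 .
$$

**Proposition 3.** Let $x,y$ be points of a commuting collar with heights $t_x<t_y$. Every unit-speed piecewise smooth curve $\Gamma:[0,L]\to S$ from $y$ to $x$ inside the collar satisfies
$$
C(x,y)\le J(\Gamma)-\operatorname{gap}(t_x,t_y).
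$$

*Proof.* Fix $\varepsilon>0$ with $(1+\varepsilon)^3\le2$.

**Cutting.** Replace the height function of $\Gamma$ by a fine piecewise affine interpolation. We get a curve $\Gamma_1$ with the same endpoints, with speed at most $1+\varepsilon$, and with $|\rho(\Gamma_1)-\rho(\Gamma)|\le\varepsilon$.

Divide its range of heights into finitely many closed intervals, called slabs, with $t_x$ and $t_y$ among the endpoints. Take them of width at most $s_0$. Take them also so thin that, within each slab, $\rho$ varies by at most $\varepsilon$ and the norms $|\cdot|_{g_t}$ differ by a factor of at most $1+\varepsilon$.

Cut $\Gamma_1$ into finitely many pieces with affine height, each assigned to a slab that contains it. For piece $i$, let $\ell_i$ be its duration, $e_i$ its height increment, and $t_i$ the midpoint of its slab. Let $b_i$ be the $d_{t_i}$-distance between the projections of its endpoints to $\Sigma$. Comparison with the product metric $dt^2+g_{t_i}$ gives
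$$
\sqrt{e_i^2+b_i^2}\le(1+\varepsilon)^2\ell_i. \tag{14}
$$

**Sorting the heights.** Call a piece *low* if its slab lies below $t_x$, *high* if its slab lies above $t_y$, and *middle* otherwise. Put the low pieces first, in their original order. Then put the middle pieces, by increasing slab. Put the high pieces last, in their original order.

Every maximal run of low pieces in $\Gamma_1$ begins and ends at height $t_x$. So the low pieces concatenate to a continuous height profile from $t_x$ to $t_x$. In the same way, the high pieces give a profile from $t_y$ to $t_y$.

The curve $\Gamma_1$ crosses every middle slab, so the sum of $|e_i|$ over the pieces in such a slab is at least its width. Replace these increments by $\vartheta|e_i|$, with $\vartheta\le1$ chosen so that they add up to the width.

We now have a continuous height profile from $t_x$ to $t_y$. Each piece keeps its duration and stays in its slab, and no $|e_i|$ has increased.

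**Sorting the horizontal steps.** Read backwards, $\Gamma_1$ gives a chain in $\Sigma$ from the projection of $x$ to that of $y$. The step belonging to piece $i$ has $d_{t_i}$-length at most $b_i$. By Lemma 5, two adjacent steps can be exchanged while keeping these bounds and the ends of the chain. Hence such a chain exists in the new order.

Traverse step $i$ in time $\ell_i$ along a minimizing $g_{t_i}$-geodesic, while following the new height profile. This defines a curve $\Gamma^*:[0,L]\to S$ from $x$ to $y$. By (14), its speed is at most $(1+\varepsilon)^3$.

**Comparing the costs.** Let $\varrho$ and $\varrho^*$ be the step functions equal to $\rho(t_i)$ while $\Gamma_1$, respectively $\Gamma^*$, runs through piece $i$. Set $D(s)=\int_0^s(\varrho-\varrho^*)$, so that $D(L)=0$.

Keeping the original order within each middle slab, we reach the new order by adjacent exchanges, each of which moves a smaller value of $\rho(t_i)$ ahead of a larger one. Therefore $D\ge0$.

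Both curves have speed at most $2$. So for $s\le s_0$ we have $\varrho(s)\ge\rho(t_y-3s_0)$ and $\varrho^*(s)\le\rho(t_x+3s_0)$. Integration by parts gives
$$
\int_0^Lw(\varrho-\varrho^*)\,ds=\int_0^LD\,d(-w)\ge\int_0^{s_0}D\,d(-w)\ge\operatorname{gap}(t_x,t_y).
$$
By Lemma 1,
$$
C(x,y)\le(1+\varepsilon)^3\big(J(\Gamma)+3\varepsilon L-\operatorname{gap}(t_x,t_y)\big).
$$
Let $\varepsilon\to0$. ∎

**Remark 3.** This proof uses no differentiability of $A$. Hence Theorem 1(b), and the implication $3\Rightarrow2$ of Theorem 2(b), hold for every bounded continuous non-decreasing clock with $A(s)>A(0)$ for all $s>0$.

## 6 Final step: Proofs of the main results

*Proof of Theorem 1(b).* By Lemmas 2 and 4, each $p\in S^\circ$ lies in a commuting collar. A curve of cost at most $2C(y,x)$ has length $O(\operatorname{dist}(x,y))$. So for $x,y$ in a small open ball $V$ about $p$, all nearly optimal curves stay in the collar.

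Proposition 3 gives $\Delta(x,y)>0$ whenever $x,y\in V$ and $f(x)>f(y)$. If $f(x)=f(y)$, perturbing $x$ in both directions and using continuity gives $\Delta(x,y)=0$. ∎

*Proof of Theorem 2.* Part (a) follows from Theorem 1(a) and Lemma 3, which exhibits $S$ as the one-point compactification of an open ball. In part (b), the implication $2\Rightarrow1$ is clear, and $1\Rightarrow3$ is Theorem 1(a).

**Ranking.** Assume 3. By Lemmas 2, 3 and 4, the set $S^\circ=S\setminus\{p_+,p_-\}$ is a commuting collar.

For endpoints in $S^\circ$, the infimum (1) may be restricted to curves in $S^\circ$. Indeed, since $d\geq2$, a curve misses points arbitrarily close to $p_\pm$. A diffeomorphism that is $C^1$-close to the identity and supported near $p_\pm$ then moves the curve off $p_\pm$, with an arbitrarily small change of cost.

Proposition 3 therefore gives $\Delta(x,y)\ge\operatorname{gap}(t_x,t_y)$ whenever $0<t_x<t_y<T$. Both sides are continuous, so the inequality extends to $0\le t_x<t_y\le T$, where the gap is still positive. At equal heights, continuity again gives $\Delta=0$. This proves 2.

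The description for $d=2$ follows from Lemmas 3 and 4. Conversely, on a sphere of revolution the latitudes are parallel and have constant geodesic curvature, so (K) holds.

**The smooth structure.** Let $g_\pm$ be the pullbacks by $\psi_\pm$ of the unit round metrics. Normal coordinates at $p_\pm$ show that, in $C^1(\Sigma)$,
$$
t^{-2}g_t\to g_+\quad(t\to0),\qquad (T-t)^{-2}g_t\to g_-\quad(t\to T).
$$
Passing to the limit in $\{H_s,H_t\}=0$, we find that the dual norms $N_\pm(\xi)=|\xi|_{g_\pm}$ Poisson-commute off the zero section. Since both metrics are round, every orbit of either Hamiltonian flow has least period $2\pi$.

The ratio $N_-/N_+$ is homogeneous of degree zero, so it attains a maximum $\lambda$. It is constant along the flow of $N_+$. Along an orbit of maximum points we have $dN_-=\lambda\,dN_+$. That orbit is therefore also an orbit of $N_-$, with least period $2\pi/\lambda$. Hence $\lambda=1$. The same argument applies to the minimum, and so $g_+=g_-$.

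It follows that $\psi_-\circ\psi_+^{-1}$ is the restriction of a linear isometry, which we use to identify $T_{p_+}S$ with $T_{p_-}S$. By Lemma 3, $S$ is then the union of two open balls of radius $T$, glued by $tv\mapsto(T-t)v$ for unit vectors $v$. This is also an atlas of the round sphere of diameter $T$. ∎

*Proof of Corollary 1.* Given a cyclic triple, continuity provides three disjoint closed balls around its points on which the three comparisons hold with a uniform margin. By (2), almost surely they hold there for $C_n$ when $n$ is large. Each ball eventually contains at least $k=\lfloor cn\rfloor$ sample points, for some $c>0$.

Label $k$ points in the three balls as $x_i$, $y_i$, $z_i$, with $i\in\mathbb Z/k\mathbb Z$. The $k^2$ triples $(x_i,y_j,z_{i+j})$ are cyclic for $C_n$, and no two share a pair. Every ordering has an upset in each of them, so $\mathsf U_n\ge k^2$.

By Theorem 2, it remains to treat the case where $f$ is Morse and the cost ranks $S$. Order the sample by $f$ and fix $\eta>0$. On the compact set $\{f(x)-f(y)\ge\eta\}$, the function $\Delta$ is bounded away from zero. By (2), eventually every upset satisfies $|f(x)-f(y)|<\eta$.

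By the strong law for U-statistics, the proportion of such pairs converges to $\mathbb P(|f(X)-f(Y)|<\eta)$, where $X,Y$ are independent with density $f$. Level sets of a Morse function have measure zero, so this probability tends to $0$ with $\eta$. ∎

*Proof of Theorem 3.* By (5) and $u(x)-u(y)=O(r)$,
$$
\frac1{C(x,y)}-\frac1{C(y,x)}=\frac{\Delta(x,y)}{C(x,y)C(y,x)}=\frac a6\big(u(x)-u(y)\big)+O(r^2).
$$
Undoing the normalization $A(0)=0$ gives (3) near the diagonal. Away from the diagonal, all terms are bounded.

For small $\varepsilon$ and any $x,y\in S$, choose $z$ at distance at least $4\varepsilon$ from both. Subdivide minimizing geodesics from $x$ to $z$ and from $z$ to $y$ into $O(1/\varepsilon)$ steps with lengths in $[2\varepsilon,3\varepsilon]$. Almost surely, for large $n$, every point of $S$ is within $\varepsilon/10$ of $Q_n$. The ratio of Euclidean to Riemannian distance tends uniformly to $1$ at small scales. So the graph defining $\Theta_{n,\varepsilon}$ is eventually connected, with diameter $O(1/\varepsilon)$.

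By (2), $\mu n^{-\beta}/C_n-1/C\to0$ uniformly over its edges. Now sum (3) along the chosen path. The main terms telescope, and the errors add up to $O(\varepsilon^{-1}\varepsilon^2)=O(\varepsilon)$. ∎

## Appendix A. Proofs of auxiliary results

*Proof of Lemma 1.* The integrand in (1) lies between positive constants, which gives the comparison with $\operatorname{dist}$. Since $w$ is non-increasing, concatenation gives the triangle inequality. Continuity follows from these two facts.

For the last claim, cut $[0,L]$ into intervals of length $\eta$. On each, replace $\Gamma$ by a minimizing geodesic followed by an out-and-back geodesic trip, with total length exactly $k\eta$ and speed $k$. The resulting curves $\Gamma_\eta$ converge uniformly to $\Gamma$ as $\eta\to0$. Their cost is
$$
k\int_0^Lw(ks)\rho(\Gamma_\eta(s))\,ds\le k\int_0^Lw(s)\rho(\Gamma_\eta(s))\,ds. \qquad ∎
$$

*Proof of Lemma 2.* Let $\Sigma$ be a small connected piece of the level set through $p$. The flow of $-\nabla f/|\nabla f|^2$ carries it orthogonally to pieces of nearby level sets. By (K1), $|\nabla f|$ is constant on each piece, say $|\nabla f|=b(f)$. The coordinate defined by $dt=-df/b(f)$ gives a collar. This construction preserves analyticity.

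If (K1) holds on $S^\circ$, take instead for $\Sigma$ the component of $\{f=f(p)\}\cap S^\circ$ containing $p$. On it, $|\nabla f|$ is a positive constant. So its closure lies in $S^\circ$, and $\Sigma$ is compact.

Finally, $\mathrm{II}=\pm\frac12\dot g_t$, and $\dot H_t(\xi)=-\frac12\dot g_t(v,v)$, where $v$ is $g_t$-dual to $\xi$. Differentiating along a $g_t$-geodesic gives $\{\dot H_t,H_t\}(\xi)=\mp(\nabla_v\mathrm{II})(v,v)$. ∎

*Proof of Lemma 3.* In normal coordinates at a critical point with Hessian $M$,
$$
df=Mx+O(|x|^2),\qquad d|\nabla f|^2=2M^2x+O(|x|^2).
$$
So (K1) gives $Mx\wedge M^2x=0$ for all $x$. Since $M$ is invertible, every nonzero vector is an eigenvector, and $M$ is scalar. Thus all critical points are local extrema.

The set $S^\circ$ is connected because $d\ge2$. It is partitioned by the open basins of the local maxima under the gradient flow, so there is only one local maximum. In the same way there is only one local minimum. The gradient flow identifies all regular levels with one another, and they are spheres by the Morse lemma. The construction of Lemma 2 therefore makes all of $S^\circ$ a full collar.

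Near $p_\pm$ we have $b(f)^2\asymp|f-f(p_\pm)|$, so the range of $t$ is a bounded interval, which we take to be $(0,T)$. The curves $t\mapsto(t,q)$ are unit-speed geodesics from $p_+$ to $p_-$. Since $|\nabla t|=1$, it follows that $t=\operatorname{dist}(p_+,\cdot)$ and $T-t=\operatorname{dist}(p_-,\cdot)$. The levels near $p_\pm$ are thus small geodesic spheres. Sending $q$ to the direction in which its geodesic leaves $p_\pm$ defines the diffeomorphisms $\psi_\pm$. ∎
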